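# Restoring Full-Data Accuracy from an Average of Mallows Model Averaging Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

When estimators tuned on separate parts of a data set are averaged, the result is oversmoothed. We ask whether the lost accuracy can be recovered afterwards from the average alone. For Mallows model averaging over nested Gaussian linear models with a common Gram matrix, it can. A convex program turns the simple average of $K$ local estimators into an adaptive estimator whose risk is within an absolute constant of the full-data oracle risk, with no upper limit on $K$. We also find the exact minimax risk of estimators based on this average. For smoothness $\alpha$ and total sample size $N$, the average is worth all $N$ observations if $K\ll N^{1/(4\alpha+2)}$, and $16N/(9\pi)$ observations if $K\gg N^{1/(4\alpha+2)}$. This is a special property of Mallows' criterion. If the subjects use $C_p$ selection instead, or enlarge the Mallows penalty by any fixed factor, then no function of the $K$ local estimators improves on the rate of a single subject.

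**Keywords:** concave majorant, distributed data, Mallows' criterion, minimaxity, model averaging, oracle inequality.

## 1. Introduction

Data held at several sites are often analyzed site by site, and the results are then averaged. Averaging reduces variance and leaves bias unchanged. If each site has balanced the two for its own sample, the average is therefore too biased.

The usual remedy is to change what the sites do. They may undersmooth (Zhang et al., 2015), debias their estimators (Lee et al., 2017), tune by a global criterion (Xu et al., 2019), or rescale their priors or likelihoods (Szabó and van Zanten, 2019). Szabó and van Zanten (2022) and Cai and Wei (2022) designed messages that permit adaptation to unknown smoothness. For ridge estimators, Dobriban and Sheng (2020) reduced the bias at the center by using weights whose sum exceeds one.

We consider the Mallows model averaging (MMA) estimator of Hansen (2007). On one sample it is asymptotically optimal under mild conditions, even when all nested models are candidates (Peng et al., 2025). Its possible gain over nested model selection is at most a constant factor (Peng and Yang, 2022). Zhang, Liu and Zou (2023) let each of $K$ subjects compute MMA from $n$ observations, and studied the simple average $\overline\beta$ of these estimators, together with a doubly aggregated version. Their benchmark for optimality is the approximation error of the candidate models, under conditions that make the estimation error negligible. It does not distinguish $n$ observations from $N=Kn$.

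This leaves a natural question: how much of the information in the $N$ observations is still contained in $\overline\beta$? The question would not arise if the subjects could be asked for their unshrunken estimators. We suppose that the local analyses are finished and only their average remains. Each subject has then applied its own nonlinear shrinkage, which the center does not observe. To our knowledge, neither an upper nor a lower bound is available for this problem.

We make three contributions. First, we construct from $\overline\beta$ alone an estimator that satisfies a full-data oracle inequality, for every coefficient vector and with no logarithmic factor. Second, we determine the minimax constant attainable from $\overline\beta$ on Sobolev ellipsoids. As $K$ grows, the efficiency passes from $1$ to $16/(9\pi)\approx0.566$. Third, we show that recovery is impossible after model selection, or after averaging with a larger penalty. For distributed data, averaging and selection thus differ in the attainable rate of convergence.

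Several ingredients are known. The isotonic form of the weights appears in Beran and Dümbgen (1998) and Chen et al. (2023), and Ma et al. (2015) showed that the same weights maximize a marginal likelihood. Inverting the mean of a biased statistic is the idea of indirect inference (Gouriéroux et al., 1993). The constant $16/(9\pi)$ is computed from the concave majorant of Brownian motion (Groeneboom, 1983; Ouaki and Pitman, 2022).

Section 2 sets up the model and defines the estimators. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendices.

## 2. Restoration Based on the Aggregated Estimator

### 2.1 Model averaging at each subject

Subject $k=1,\dots,K$ observes $Y_k=X_k\beta+\mathbf b_k+e_k$. Here $X_k$ is a fixed $n\times p$ matrix, and $\mathbf b_k$ is a fixed approximation error with $X_k^T\mathbf b_k=0$.

**Condition 1** The errors $e_k\sim N(0,\sigma^2I_n)$ are independent, and $X_k^TX_k=n\Sigma$ for all $k$. The variance $\sigma^2$ and the positive definite matrix $\Sigma$ are known. Also $K\ge10$ and $p\ge4$.

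Candidate model $s=0,1,\dots,p$ uses the first $s$ regressors, and the loss is $\|\Sigma^{1/2}(\hat\beta-\beta)\|^2$. Gram–Schmidt orthogonalization preserves the models and the loss, so we take $\Sigma=I_p$. Put
$$\theta=\sqrt n\,\beta/\sigma,\qquad z_k=X_k^TY_k/(\sigma\sqrt n)=\theta+\xi_k,\qquad \xi_k\sim N(0,I_p).$$

For weights $w$ in the unit simplex, let $\gamma_j=\sum_{s\ge j}w_s$. Up to an additive constant, the Mallows criterion $\|Y_k-X_k\hat\beta_k(w)\|^2+2\sigma^2\sum_ssw_s$ equals
$$\sigma^2\sum_{j=1}^p\{(1-\gamma_j)^2z_{kj}^2+2\gamma_j\},\qquad 1\ge\gamma_1\ge\dots\ge\gamma_p\ge0.\tag{1}$$
Let $v(z)$ be the nonincreasing least squares fit to $(z_1^2,\dots,z_p^2)$, and let $v_j^+=\max(v_j,1)$. Define
$$\gamma_j(z)=1-1/v_j^+(z),\qquad \delta_j(z)=\gamma_j(z)z_j .$$
By Lemma 1 below, $\gamma(z_k)$ minimizes (1). The local MMA estimator is $\sigma\delta(z_k)/\sqrt n$, and we denote its weight vector by $\hat W_k$.

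### 2.2 Aggregated and restored estimators

A bar denotes an average over subjects. For a vector $u$, we write $u_I$, $u_{\le m}$ and $u_{>m}$ for the vectors that keep the indicated coordinates and are zero elsewhere. The full-data least squares estimator in model $m$ and its risk are
$$\tilde\beta_m=\sigma\bar z_{\le m}/\sqrt n,\qquad R_N(m)=m\sigma^2/N+\|\beta_{>m}\|^2 .$$
The simple and doubly simple aggregated estimators of Zhang, Liu and Zou (2023) are $\overline\beta=\sigma\bar\delta/\sqrt n$ and $\sum_s\bar w_s\tilde\beta_s$. The two estimators below use only $\overline\beta$.

**(1⁰) Restoration in a given model.** Put
$$\Psi(z)=\tfrac12\sum_{j=1}^p\{v_j^+(z)-1-\log v_j^+(z)\},\qquad \Psi_m(u)=\mathbf E\Psi(u+\zeta).$$
The coordinates of $\zeta$ are independent centered normal variables, with variance $1-1/K$ for $j\le m$ and variance $1$ for $j>m$. The restored estimator is $\check\beta_m=\sigma x^{(m)}/\sqrt n$, where
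$$x^{(m)}=\operatorname*{argmin}_{u:\ u_{>m}=0}\ \{\Psi_m(u)-\langle\bar\delta,u\rangle\}.\tag{2}$$
This program is strictly convex. An unbiased estimate of its gradient is $\delta(u+\zeta)-\bar\delta$, which costs one isotonic regression.

**(2⁰) Adaptive restoration.** Let $\mathcal M$ be the set of powers of two in $[1,p/2]$. For $m\in\mathcal M$, put $I_m=(m/2,m]$ and $\rho_m^2=m^{-1}+K^{-2}$. In the spirit of Lepskii (1991), let $\hat m$ be the largest $m\in\mathcal M$ for which
$$\|\bar\delta_{I_m}\|^2>Am\rho_m^2/K,\tag{3}$$
and let $\hat m=1$ if there is none. Here $A$ is a sufficiently large absolute constant, fixed in Lemma 6. The adaptive estimator is $\check\beta_{\hat m}$.

## 3. Theoretical Results

For a random variable $X$, write $|X|_q=(\mathbf E|X|^q)^{1/q}$. The positive constants $c$ and $C$ may change from line to line. In Theorems 1–3 they depend only on their subscripts.

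### 3.1 Size of the local weights

Put $\omega_j=1+\theta_j^2$, let $v^*$ be the nonincreasing least squares fit to $\omega$, and set $\gamma_j^*=1-1/v_j^*$. These are the optimal cumulative weights for one subject. Define
$$t_j=\min_{1\le a\le j}\max\{\gamma_a^*,(j-a+1)^{-1/2}\}.$$
The sequence $t_j$ is nonincreasing, and $\max(\gamma_j^*,j^{-1/2})\le t_j\le1$.

**Theorem 1** *Under Condition 1, for all $\beta$, $j\le p/2$ and $q\ge2$,*
$$|\gamma_j(z_1)|_q\le C_qt_j,\qquad \mathbf P\{\gamma_j(z_1)\ge t_j/3\}\ge c .$$

**Proof** See Appendix B. ■

**Remark 1** However small its coefficient, regressor $j$ receives an expected cumulative weight of at least $c/\sqrt j$. Signals that no subject can detect therefore survive in $\overline\beta$, reduced by only a polynomial factor.

### 3.2 Mean squared errors of the restored estimators

**Theorem 2** *Under Condition 1, for all $\beta$ and $1\le m\le p/2$,*
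$$\mathbf E\|\check\beta_m-\tilde\beta_m\|^2\le C\left\{\frac{\sigma^2\sqrt m}{Nt_m}+\|\beta_{>m}\|^2\right\}\le CR_N(m).$$

**Proof** See Appendix B. ■

**Theorem 3** *Under Condition 1, for all $\beta$,*
$$\mathbf E\|\check\beta_{\hat m}-\beta\|^2\le C\min_{1\le m\le p/4}R_N(m).$$

**Proof** See Appendix B. ■

**Remark 2** A full-data model averaging estimator with fixed cumulative weights $\gamma$ has risk at least $R_N(m)/4$, where $m$ is the number of $\gamma_j\ge1/2$. Hence $\check\beta_{\hat m}$ also matches the best full-data average of the models of size at most $p/4$, up to a constant factor and an additive term $C\sigma^2/N$.

### 3.3 Minimaxity and the information in the aggregate

Let $\Theta=\{\beta\in\mathbb R^p:\sum_jj^{2\alpha}\beta_j^2\le L^2\}$.

**Condition 2** The positive numbers $\alpha,L,\sigma$ are fixed, $N\to\infty$, and $p/N^{1/(2\alpha+1)}\to\infty$.

Let
$$\mathcal R_{\rm agg}=\inf_T\sup_{\beta\in\Theta}\mathbf E\|T(\overline\beta)-\beta\|^2,$$
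where $T$ ranges over all measurable functions. Let $\mathcal R_{\rm full}\asymp N^{-2\alpha/(2\alpha+1)}$ be the minimax risk when all the data are available.

**Theorem 4** *Under Conditions 1 and 2,*
$$\frac{\mathcal R_{\rm agg}}{\mathcal R_{\rm full}}\longrightarrow
\begin{cases}1,& \text{if } K/N^{1/(4\alpha+2)}\to0,\\[2pt]
(9\pi/16)^{2\alpha/(2\alpha+1)},& \text{if } K/N^{1/(4\alpha+2)}\to\infty.\end{cases}$$
*The same limits hold if $T$ may also use $\hat W_1,\dots,\hat W_K$.*

**Proof** See Appendix B. ■

**Remark 3** Theorem 4 has the following interpretation.

1. In the second case, $\overline\beta$ is worth $16N/(9\pi)$ observations, whatever the smoothness. Each subject multiplies a weak coordinate by a random factor proportional to $D$, the slope at time one of the concave majorant of Brownian motion. A mean with such weights has efficiency $(\mathbf ED)^2/\mathbf ED^2=16/(9\pi)$. The lower bound shows that no nonlinear use of $\overline\beta$ removes this loss.
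2. Since $p\le n$, the second case can occur exactly when $\alpha>1/4$. The threshold $N^{1/(4\alpha+2)}$ also appears in Szabó and van Zanten (2022), where it limits adaptation under minimal communication.

### 3.4 Comparison with other local criteria

Let $\tau\ge\tau_0>1$, where $\tau_0$ is fixed. We consider two alternatives to local MMA. The first is model averaging with penalty $2\tau\sigma^2\sum_ssw_s$. The second is model selection with penalty $\tau\sigma^2s$, which includes $C_p$ ($\tau=2$) and known-variance BIC ($\tau=\log n$).

**Theorem 5** *Under Conditions 1 and 2, there is $c=c(\alpha,L,\sigma,\tau_0)>0$ such that, for large $N$, each of the following has maximum risk over $\Theta$ at least $cn^{-2\alpha/(2\alpha+1)}$:*

*(i) the simple and doubly simple aggregated MMA estimators;*

*(ii) any function of all $K$ local estimators and their weights, when the subjects use either alternative.*

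**Proof** See Appendix B. ■

**Remark 4** By Theorems 3 and 5, restoration reduces the maximum risk of $\overline\beta$ by a factor of order at least $K^{2\alpha/(2\alpha+1)}$, without knowledge of $\alpha$ or $L$. A smaller penalty has a different drawback. If $\tau<1$ is fixed and $\beta=0$, then $v_{\lfloor p/2\rfloor}\to1$ in probability, so the local averaging estimator has risk of order $p\sigma^2/n$. Mallows' constant is thus the only fixed one that is both locally optimal and reversible.

## 4. Concluding Remarks

The average of locally tuned MMA estimators converges no faster than one subject's estimator, yet it retains the information needed for the full-data rate. We have shown how to extract this information and have measured it exactly in two regimes.

Condition 1 is narrower than the random design setting of Zhang, Liu and Zou (2023), and our proofs use both normality and the common Gram matrix. The constants in Theorems 1–3 have not been optimized, and we have not studied finite-sample performance numerically. The estimators attaining the constants in Theorem 4 use $\alpha$ and $L$. When $K\asymp N^{1/(4\alpha+2)}$, Theorem 3 gives the rate, but the exact constant remains open.

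## Appendices

Appendix A collects the lemmas, and Appendix B derives the theorems from them. We work with $\theta$, so risks for $\beta$ are obtained on multiplying by $\sigma^2/n$.

## Appendix A. Lemmas and Proofs

We use three standard facts. First, the nonincreasing fit $v$ to a vector $y$ consists of the slopes of the least concave majorant of the partial sums of $y$, and
$$v_j=\min_{a\le j}\max_{b\ge j}\operatorname{av}_{[a,b]}y=\max_{b\ge j}\min_{a\le j}\operatorname{av}_{[a,b]}y,\tag{4}$$
where av denotes the average (Robertson et al., 1988). A *block* is a maximal interval on which $v$ is constant. If $a$ starts a block, then $\operatorname{av}_{[a,b]}y\le v_a$ for all $b\ge a$. If $b$ ends a block, then $\operatorname{av}_{[a,b]}y\ge v_b$ for all $a\le b$.

Second, for martingale differences $X_i$ and $q\ge2$, the inequalities of Burkholder and Doob give
$$\Big|\max_l\big|\textstyle\sum_{i\le l}X_i\big|\Big|_q\le C_q\big(\textstyle\sum_i|X_i|_q^2\big)^{1/2}.\tag{5}$$

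Third, if $z=u+s\xi$ with $s>0$ and $\xi\sim N(0,1)$, then
$$\mathbf E(z\mid |z|)=u\chi,\qquad \chi=z\tanh(uz/s^2)/u,\tag{6}$$
with $\chi=\xi^2$ when $u=0$. The variable $\chi$ increases with $|z|$ and has mean one. It satisfies $0\le\chi\le\min(z^2/s^2,|z/u|)\le(1+|\xi|)^2$.

For the vector $\zeta$ defining $\Psi_m$, put
$$g_j(u)=\mathbf E\gamma_j(u+\zeta)>0,\qquad G_j(u)=\mathbf E\{\gamma_j(u+\zeta)\chi_j\},$$
where $\chi_j$ corresponds to $u_j+\zeta_j$. We also write $\Omega[a,b]=\sum_{i=a}^b\omega_i$.

**Lemma 1** *The vector $\gamma(z_k)$ minimizes (1). The program (2) is strictly convex and has a unique solution. Moreover, $\partial_j\Psi_m(u)=\mathbf E\delta_j(u+\zeta)=u_jG_j(u)$, and*
$$\langle\nabla\Psi_m(x)-\nabla\Psi_m(y),x-y\rangle\ge\tfrac12\sum_j\{g_j(x)+g_j(y)\}(x_j-y_j)^2.\tag{7}$$

**Proof** Summation by parts gives $\sum c_jz_j^2\le\sum c_jv_j$ for nonincreasing $c$, with equality if $c$ is constant on blocks. Take $c_j=-(1-\gamma_j)^2$ and optimize each coordinate separately. This proves the first claim. Taking $c=\gamma$ shows in the same way that
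$$\Psi(z)=\tfrac12\max_\gamma\sum_j\{\gamma_jz_j^2+\log(1-\gamma_j)\},$$
where $\gamma$ ranges over the set in (1), and that $\gamma(z)$ attains the maximum. Using $\gamma(z)$ as a candidate at another point $z'$ yields
$$\Psi(z')\ge\Psi(z)+\langle\delta(z),z'-z\rangle+\tfrac12\sum_j\gamma_j(z)(z_j'-z_j)^2 .$$
As $\delta$ is continuous, $\nabla\Psi=\delta$. Taking expectations shows that $\Psi_m$ is strictly convex and grows quadratically. Adding the inequalities for $(x,y)$ and $(y,x)$ gives (7). The last form of the gradient follows from (6), because $\gamma(z)$ depends only on the $|z_i|$. ■

The next lemma adapts a familiar argument for isotonic regression (see Zhang, 2002).

**Lemma 2** *Let $z\sim N(\theta,I_p)$, $a\le j\le b$ and $q\ge2$. Then*
$$|(\gamma_j(z)-\gamma_a^*)_+|_q\le\frac{C_q}{\sqrt{v_a^*\Omega[a,j]}},\qquad |(\gamma_b^*-\gamma_j(z))_+|_q\le\frac{C_q}{\sqrt{v_b^*\Omega[j,b]}}.$$

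**Proof** Let $a'$ start the block of $v^*$ containing $a$, and put
$$M=\max_{l\ge j}\Big|\sum_{i=a'}^l(z_i^2-\omega_i)\Big|\Big/\Omega[a',l].$$
We have $|z_i^2-\omega_i|_q\le C_q\sqrt{\omega_i}$. Applying (5) on each dyadic range of $\Omega[a',l]$ and summing gives $|M|_q\le C_q\Omega[a',j]^{-1/2}$. By (4), $v_j\le v_a^*(1+M)$. Hence $\gamma_j\le\gamma_a^*+M/v_a^*$, which proves the first bound.

Now let $b'$ end the block containing $b$. The same argument gives $v_j\ge v_b^*(1-M')$ with $|M'|_q\le C_q\Omega[j,b']^{-1/2}$ for every $q\ge2$. Treating $M'\le1/2$ and $M'>1/2$ separately, we get $\gamma_b^*-\gamma_j\le2M'/v_b^*+4M'^2$. Since $\Omega[j,b']\ge\max(v_b^*,\Omega[j,b])$, the second bound follows. ■

**Lemma 3** *Let $z_i=u_i+\sigma_i\xi_i$ be independent normal variables with $\sigma_i^2\in[1/2,1]$, and in this lemma put $\omega_i=\mathbf Ez_i^2$. Let $0<t\le1$, $\ell=\lceil t^{-2}\rceil$ and $j+\ell\le b\le p$. Suppose that, for some $H\ge0$,*
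$$\sum_{i=a}^b(\omega_i-1-t)\ge-H/t\quad\text{for all }a\le j.$$
*Then $\mathbf P\{\gamma_j(z)\ge t/3\}\ge c_H$.*

**Proof** The hypothesis says that $b-a+1\le(\Omega[a,b]+H/t)/(1+t)$. Therefore
$$\sum_{i=a}^b(\omega_i-1-t/2)\ge t\Omega[a,b]/4-H/t .$$
Let $I=(j,j+\ell]$. Direct calculation gives $\mathbf Ee^{-s(z_i^2-\omega_i)}\le e^{2s^2\omega_i}$ for $s\ge0$. Take $s=t/8$ and apply the maximal inequality for nonnegative supermartingales, with $a$ decreasing. With probability at least $1-e^{-1}$,
$$\sum_{i\in[a,b]\setminus I}(z_i^2-\omega_i)\ge-t\Omega[a,b]/4-8/t\quad\text{for all }a\le j .$$

Independently, $\sum_I(z_i^2-\omega_i)\ge(H+8)\sqrt\ell$ with probability at least
$$\tfrac12\mathbf P\Big\{\sum_I\sigma_i^2(\xi_i^2-1)\ge(H+8)\sqrt\ell\Big\}\ge c_H .$$
The factor $1/2$ comes from the symmetry $\xi\mapsto-\xi$. The last bound follows from the Berry–Esseen theorem for large $\ell$, and is immediate for bounded $\ell$.

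On both events, $\operatorname{av}_{[a,b]}z^2\ge1+t/2$ for all $a\le j$. By (4), $\gamma_j\ge t/(2+t)\ge t/3$. ■

Theorem 1 depends only on Lemmas 2 and 3, so we use it from now on. Write
$$\bar\delta_j=\mathbf E\bar\delta_j+\gamma_j^*\bar\xi_j+r_j,\tag{8}$$
where $r_j$ is the centered average of the variables $\{\gamma_j(z_k)-\gamma_j^*\}z_{kj}$.

**Lemma 4** *For $m\le p/2$, $\sum_{j\le m}|r_j|_8^2/t_j\le C\sqrt m/K$.*

**Proof** Put $\nu_j=|\gamma_j(z_1)-\gamma_j^*|_{16}$, so that $\nu_j\le Ct_j$. By (5) and Hölder's inequality, $|r_j|_8^2\le C\omega_j\nu_j^2/K$.

For $i=0,1,\dots$, let $[a,b]$ be the set of $j\le m$ with $i^2\le\sqrt m(v_j^*-1)<(i+1)^2$, if this set is nonempty. Put $v_0=1+i^2/\sqrt m$ and $h=4\sqrt m/(i+1)^2$. The index $a$ starts a block, and on $[a,b]$,
$$v_0\le v_j^*\le3v_0,\qquad \Omega[a,b]\le3v_0(b-a+1),\qquad t_j\ge\frac1{hv_0},\qquad \gamma_a^*-\gamma_b^*\le\frac{2(i+1)}{\sqrt m\,v_0^2}.$$
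Combining Lemma 2 with $\nu_j\le Ct_j$ gives
$$\frac{\nu_j^2}{t_j}\le C\Big\{\frac1{\sqrt m\,v_0^3}+f(\Omega[a,j])+f(\Omega[j,b])\Big\},\qquad f(s)=\min(s^{-1/2},h/s).$$
Multiply by $\omega_j$ and sum over $[a,b]$. The first term contributes at most $C(b-a+1)/\sqrt m$. Since $f$ decreases and $\Omega[a,b]\le3(i+1)^2m\le h^2(i+1)^6$, each of the others contributes at most
$$C\int_0^{\Omega[a,b]}f(s)\,ds\le Ch\{2+6\log(i+1)\}.$$
Summing over $i$ gives $\sum_{j\le m}\omega_j\nu_j^2/t_j\le C\sqrt m$. ■

**Lemma 5** *Let $1\le l\le m\le p/2$. Put $x=x^{(m)}$, $y=\bar z_{\le m}+\theta_{>m}$, $\Delta=x-\bar z_{\le m}$ and $B_m=\sqrt m/K+t_m\|\theta_{>m}\|^2$. Then*
$$\mathbf E\sum_{j\le m}\{g_j(x)+g_j(y)\}\Delta_j^2\le CB_m,\qquad \mathbf E\|\Delta_{\le l}\|^2\le CB_m/t_l.\tag{9}$$
*Further, there are nonnegative random variables with $|\Lambda_m|_2\le Cm/K$ and $|V_j|_2\le C$, where $V_j$ does not depend on $m$, such that*
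$$\|x^{(m)}-\theta\|^2\le\Lambda_m+\sum_{j>m}\theta_j^2V_j.\tag{10}$$

**Proof** Let $\mathcal F_m$ be generated by $\bar z_1,\dots,\bar z_m$. Given $\mathcal F_m$, each $z_k$ has the law of $y+\zeta$. Hence
$$\nabla\Psi_m(y)=\mathbf E(\bar\delta\mid\mathcal F_m),\qquad g_j(y)=\mathbf E\{\gamma_j(z_1)\mid\mathcal F_m\}.$$
On the other hand, $\partial_j\Psi_m(x)$ equals $\bar\delta_j$ for $j\le m$ and $0$ for $j>m$. Put $r_j'=r_j-\mathbf E(r_j\mid\mathcal F_m)$. By (8), the left side of (7) is $\sum_{j\le m}r_j'\Delta_j+\sum_{j>m}\theta_j^2G_j(y)$. Using $r'\Delta\le g\Delta^2/4+r'^2/g$, we obtain
$$\sum_{j\le m}\{g_j(x)+g_j(y)\}\Delta_j^2\le4\sum_{j\le m}\frac{r_j'^2}{g_j(y)}+4\sum_{j>m}\theta_j^2G_j(y).\tag{11}$$

To control the denominators we use reverse hypercontractivity (Borell, 1982). If $\xi,\xi'$ are jointly normal standard vectors with cross-covariance $\rho I$, and $f\ge0$, then
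$$|\mathbf E\{f(\xi)\mid\xi'\}|_q\ge|f(\xi)|_r\quad\text{whenever } q<r<1\text{ and }\rho^2\le\frac{1-r}{1-q}.$$
Take $\xi=\xi_1$, $\xi'=\sqrt K\bar\xi$, $q=-8$ and $r=1/10$. This is allowed because $\rho^2=1/K\le1/10$. For $j\le p/2$, Theorem 1 then gives $|1/\mathbf E\{\gamma_j(z_1)\mid\mathcal F_p\}|_8\le C/t_j$. By the inequalities of Jensen and Doob,
$$U_j=\max_{0\le i\le p}\frac{t_j}{\mathbf E\{\gamma_j(z_1)\mid\mathcal F_i\}}\quad\text{satisfies}\quad|U_j|_8\le C .$$

By Lemma 4 and Hölder's inequality, the first sum on the right of (11) has $L_{8/3}$ norm at most $C\sqrt m/K$. For $j>m$, Theorem 1 and $\gamma_j\le\gamma_m$ give $|G_j(y)|_{8/3}\le Ct_m$. Since $g_j(y)\ge t_l/U_l$ for $j\le l$, both parts of (9) follow.

For (10), divide (11) by $g_m(y)\ge t_m/U_m$. The first term on the right then has $L_2$ norm at most $C\sqrt m/(Kt_m)\le Cm/K$. For $j>m$, put $j'=\min(j,\lfloor p/2\rfloor)\ge m$. Monotonicity of the weights gives
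$$\frac{G_j(y)}{g_m(y)}\le\frac{U_{j'}}{t_{j'}}\max_{0\le i\le p}\mathbf E\{\gamma_{j'}(z_1)\chi_{1j}\mid\mathcal F_i\},$$
where $\chi_{kj}$ corresponds to $z_{kj}$ in (6). The right side does not depend on $m$. Its $L_2$ norm is bounded, by Doob's inequality and Theorem 1. Finally, $\|x-\theta\|^2\le2\|\Delta\|^2+2\|\bar\xi_{\le m}\|^2+\|\theta_{>m}\|^2$. ■

**Lemma 6** *Let $d$ be the last index with $v_d^*>1+1/K$, or $0$ if there is none. There is an absolute constant $A$ such that (3) has probability at most $Cm^{-4}$ for every $m\in\mathcal M$ with $m\ge4\max(d,1)$.*

**Proof** Write $\rho=\rho_m$. All sums over $j$ are over $I_m$. Since $d+1$ starts a block, $\sum_j\theta_j^2\le m/K$. Lemma 2, with $a=d+1$ and at the index $m/2$, gives
$$\gamma_j(z_k)\le\Gamma_k=1/K+M_k\quad(j\in I_m),\qquad |M_k|_q\le C_qm^{-1/2},$$
where the $M_k$ are i.i.d. Call an event *typical* if it fails with probability at most $Cm^{-4}$. Each such claim below follows from Markov's inequality with $q=16$.

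By (5), the average of the $M_k^2$ deviates from its mean by at most $C_q/(m\sqrt K)\le C_qm^{-1/4}\rho^2$ in $L_q$. So typically $\overline{\Gamma^2}\le C\rho^2$.

Let $\mathcal A$ be generated by all the $|z_{kj}|$. Write $\bar\delta_j=a_j+b_j$ with $a_j=\mathbf E(\bar\delta_j\mid\mathcal A)$. By (6) and the Cauchy–Schwarz inequality,
$$\sum_ja_j^2\le\overline{\Gamma^2}\,K^{-1}\sum_{k,j}\theta_j^2\chi_{kj}^2 .$$
The last sum has mean at most $Cm$. Its terms are independent, and after centering they have $L_q$ norms at most $C_q|\theta_j|$. For $|\theta_j|>1$ this follows from $\theta_j\chi_{kj}=\theta_j+\mathbf E(\xi_{kj}\mid\mathcal A)$. By (5), the sum deviates from its mean by at most $C_q\sqrt m$ in $L_q$. So typically $\sum_ja_j^2\le Cm\rho^2/K$.

Next, $b_j=K^{-1}\sum_k\gamma_j(z_k)\{\xi_{kj}-\mathbf E(\xi_{kj}\mid\mathcal A)\}$, so $|b_j|_q\le C_q\rho/\sqrt K$. Given $\mathcal A$, the $b_j$ are independent. By (5), $\sum_jb_j^2$ deviates from its conditional mean by at most $C_q\sqrt m\rho^2/K$ in $L_q$. That conditional mean is at most
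$$\frac mK\overline{\Gamma^2}+\frac1{K^2}\sum_k\Gamma_k^2\Big\{\sum_j\mathbf E(\xi_{kj}^2\mid\mathcal A)-m\Big\}_+ .$$
The last term also has $L_q$ norm at most $C_q\sqrt m\rho^2/K$. So typically $\sum_jb_j^2\le Cm\rho^2/K$, and the lemma follows. ■

**Lemma 7** *Let $m\to\infty$, $p/m\to\infty$ and $\eta m\le j\le m$, with $\eta>0$ fixed. Let $z_i=u_i+\sigma_i\xi_i$ with $0\le\sigma_i\le1$ and $\sum_i(1-\sigma_i^2)=o(\sqrt m)$. Suppose that $\|u_{>\eta'm}\|^2=o(\sqrt m)$ for every fixed $\eta'>0$. Then*
$$\sqrt{j/2}\,\gamma_j(z)=a^0+o(1)\quad\text{in every }L_q,$$
*where $a^0$ is independent of $(\xi_j,\xi_{j+1})$ and converges in law, with all moments, to $D$. The variable $D$ has a positive density on $(0,\infty)$, and $\mathbf ED^2/(\mathbf ED)^2=9\pi/16$.*

**Proof** Choose $d=o(m)$ with $\|u_{>d}\|^2=o(\sqrt m)$. We have
$$z_i^2-\xi_i^2=u_i^2+2u_i\sigma_i\xi_i-(1-\sigma_i^2)\xi_i^2 .$$
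By (5), the largest absolute sum of these differences over subintervals of $(d,p]$ is $o(\sqrt m)$ in every $L_q$. Taking $a=\lceil j/2\rceil$ in (4) and arguing as in Lemma 2 shows that $\sqrt j\,\gamma_j(z)$ has bounded moments of all orders.

Fix $s>0$ and put $S_b=\sum_{i\le b}(z_i^2-1-s\sqrt{2/j})$. By (4), $v_j>1+s\sqrt{2/j}$ if and only if $\max_{b\ge j}S_b>\max_{0\le a<j}S_a$.

The first $d$ coordinates have no effect in the limit. Indeed, $\mathbf Ee^{-(u_i^2+2u_i\sigma_i\xi_i)/2}\le1$, so $\max_a\{-\sum_{a<i\le d}(u_i^2+2u_i\sigma_i\xi_i)\}=O_P(1)$. It follows that $\max_{a\le d}S_a-S_d=o_P(\sqrt m)$. The indices $b>Tj$ have an effect that vanishes as $T\to\infty$, because $|\max_{b>Tj}|\operatorname{av}_{(d,b]}\xi^2-1||_2\le C(Tj)^{-1/2}$.

With $\mathbb B$ a standard Brownian motion, Donsker's theorem now gives
$$\mathbf P\{v_j>1+s\sqrt{2/j}\}\to\mathbf P\Big\{\sup_{t\ge1}(\mathbb B_t-st)>\sup_{t\le1}(\mathbb B_t-st)\Big\}=\mathbf P(D>s).$$
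Thus $\sqrt{j/2}\,\gamma_j(z)$ converges to $D$ in law and in all moments.

Let $a^0$ be the same quantity after $z_j$ and $z_{j+1}$ are set to zero. The hypotheses still hold, so $a^0$ has the same limit. Also $a^0\le\sqrt{j/2}\,\gamma_j(z)$ by (4). The difference therefore tends to zero in $L_1$, and hence in every $L_q$.

By Proposition 1.2 of Ouaki and Pitman (2022), $D$ is the first coordinate of a vector with density $4y(s+b+y)\phi(s+b+y)$ at $(s,b,y)\in(0,\infty)^3$. Here $\phi$ and $\Phi$ are the standard normal density and distribution function. So $D$ has density $4[\phi(s)-s\{1-\Phi(s)\}]$, which gives $\mathbf ED=4/(3\sqrt{2\pi})$ and $\mathbf ED^2=1/2$. ■

**Lemma 8** *Let $m,p,j$ be as in Lemma 7, let $K\to\infty$, and put $J=\{j,j+1\}$. Suppose that $\theta_J=0$, $\|\theta\|^2=o(\sqrt m)$, and $\theta_{j+i}\to0$ for each fixed integer $i$. For $h\in\mathbb R^2$, let $\mathbf P_h$ be the law of the data when $\theta_J$ is replaced by $h/\sqrt K$. There is a statistic $(\mathcal S,Z)$ that determines $\bar\delta$ and all the $\hat W_k$, and whose law under $\mathbf P_h$ is within $o(1)$ in total variation of*
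$$\mathbf P_0^{\mathcal S}\otimes N\big(h,\tfrac{9\pi}{16}I_2\big),$$
*uniformly for bounded $h$.*

**Proof** Regard $z_{k,J}$ as a point of $\mathbb R^2$, and put $\varrho_k=\|z_{k,J}\|$. In the sequence $(z_{ki}^2)_i$, replace the entries at $j$ and $j+1$ by $\varrho_k^2$ and $0$. Call subject $k$ *good* if the concave majorant of the modified partial sums has no kink at $j$, and *bad* otherwise. The true partial sums differ only at $j$, where they are no larger. So for a good subject the two majorants agree, and $\gamma(z_k)$ depends on $z_{k,J}$ only through $\varrho_k$.

For a bad subject, every average of the modified sequence ending at $j$ exceeds every average starting at $j+1$. Restrict this event to averages of length at most $\ell$. Its probability converges to its value at $\theta=0$. That value tends to zero as $\ell\to\infty$, since a centered nondegenerate random walk oscillates. Hence $\mathbf P_0(\text{bad})\to0$.

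Let $\mathcal S$ consist of all $z_{ki}$ with $i\notin J$, all $\varrho_k$, and the $z_{k,J}$ of the bad subjects. With $a_k=\sqrt{j/2}\,\gamma_j(z_k)$, put
$$S_0=K^{-1/2}\sum_{\rm good}z_{k,J},\qquad S_1=K^{-1/2}\sum_{\rm good}a_kz_{k,J},\qquad Z=S_1/\mathbf ED .$$
Then $(\mathcal S,Z)$ determines $\bar\delta$ and all the weights.

Under $\mathbf P_0$ and given $\mathcal S$, the good $z_{k,J}$ are independent and uniform on circles. By Lemma 7 and the law of large numbers, the conditional covariance of $(S_0,S_1)$ tends in probability to
$$\begin{pmatrix}1&\mathbf ED\\ \mathbf ED&\mathbf ED^2\end{pmatrix}\otimes I_2 .$$
Lyapunov's condition holds in probability, since all moments are bounded. So the conditional law converges weakly, in probability, to the corresponding normal law.

We now strengthen this to total variation. The conditional characteristic function at $(s,s')$ is $\prod_{\rm good}J_0(\varrho_k\|s+a_ks'\|/\sqrt K)$, and the Bessel function satisfies $|J_0(t)|\le(1+ct^2)^{-1/4}$. With probability tending to one, at least $cK$ good subjects have $\varrho_k\ge1$ and $a_k\in[1,2]$, and at least $cK$ have $\varrho_k\ge1$ and $a_k\in[3,4]$. Pairing the two groups bounds the product in absolute value by
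$$\{1+c(\|s\|^2+\|s'\|^2)/K\}^{-cK}.$$
For large $K$ this is dominated by a fixed integrable function. Fourier inversion and Scheffé's lemma give convergence in total variation, in probability.

Finally, $d\mathbf P_h/d\mathbf P_0=\exp(\langle h,S_0+S'\rangle-\|h\|^2/2)$, where $S'=K^{-1/2}\sum_{\rm bad}z_{k,J}$. The summands of $S'$ are centered, so $\mathbf E_0\|S'\|^2=\mathbf E_0(\varrho_1^2\mathbf 1_{\rm bad})\to0$. The likelihood ratio is bounded in $L_2$, so the approximation persists after tilting. The tilted normal law gives $S_1$ mean $h\mathbf ED$ and covariance $(\mathbf ED^2)I_2$, as required. ■

## Appendix B. Proofs of Theorems

### Proof of Theorem 1

The upper bound follows from Lemma 2 on minimizing over $a$.

For the lower bound, put $t=t_j$ and $\ell=\lceil t^{-2}\rceil\le j$. Let $d$ be the last index with $\gamma_d^*\ge t$, or $0$ if there is none. If $d<j$, taking $a=d+1$ in the definition of $t_j$ shows that $j-d\le t^{-2}$. Thus $b=\max(d,j+\ell)$ satisfies $b\le p$ and $b-d\le2\ell$. If $d\ge1$, then $d$ ends a block with $v_d^*\ge1+t$. Consequently, for all $a\le j$,
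$$\sum_{i=a}^b(\theta_i^2-t)\ge-t(b-d)\ge-4/t .$$
Lemma 3 with $H=4$ completes the proof. ■

### Proof of Theorem 2

Take $l=m$ in (9) and use $t_m\ge m^{-1/2}$. ■

### Proof of Theorem 3

Let $d$ be as in Lemma 6. The block properties following (4) show that $d$ minimizes $l/K+\|\theta_{>l}\|^2$ over $0\le l\le p$. We apply (10) at $m=\hat m$. By Lemma 6,
$$\mathbf E\Lambda_{\hat m}\le\sum_{m\in\mathcal M}|\Lambda_m|_2\,\mathbf P(\hat m=m)^{1/2}\le C(d+1)/K .$$
Put $d'=\min(d,\max\mathcal M)$. The indices $j>d'$ contribute at most $C\|\theta_{>d'}\|^2$ to the expectation of the sum in (10).

Each remaining index satisfies $j\le d$ and lies in some $I_m$ with $\hat m<m<2d$. For such $j$ we have $t_j\ge\max\{m^{-1/2},(K+1)^{-1}\}\ge c\rho_m$. Both $\gamma_j(z_1)$ and $\chi_{1j}$ increase with $|z_{1j}|$, so (6) and Theorem 1 give
$$|\mathbf E\bar\delta_j|=|\theta_j|\,\mathbf E\{\gamma_j(z_1)\chi_{1j}\}\ge|\theta_j|\,\mathbf E\gamma_j(z_1)\ge ct_j|\theta_j|.$$
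On $\{\hat m<m\}$ the inequality (3) fails. On that event, (8) yields
$$\sum_{j\in I_m,\,j\le d}\theta_j^2\le Z_m:=\frac{Cm}K+C\sum_{j\le m}\Big(\bar\xi_j^2+\frac{\sqrt m\,r_j^2}{t_j}\Big).$$
By Lemma 4, $|Z_m|_2\le Cm/K$. These indices therefore contribute at most $\mathbf E(Z_mV)\le Cm/K$, where $V$ is the average of their $V_j$ with weights proportional to $\theta_j^2$. Summing over $m<2d$, we obtain
$$\mathbf E\|x^{(\hat m)}-\theta\|^2\le C\{(d+1)/K+\|\theta_{>d'}\|^2\}.$$
The theorem follows from the minimizing property of $d$ and from $\max\mathcal M>p/4$. ■

### Proof of Theorem 4

Constants may now depend on $\alpha,L,\sigma$. Let $\kappa=1$ in the first case and $\kappa=9\pi/16$ in the second. Define
$$m=\Big\lceil\Big\{\frac{(\alpha+1)(2\alpha+1)L^2N}{\alpha\kappa\sigma^2}\Big\}^{1/(2\alpha+1)}\Big\rceil,\qquad\lambda_j=\{1-(j/m)^\alpha\}_+,\qquad P_\kappa=\frac{\alpha\kappa m}{(\alpha+1)K}.$$
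Then $P_\kappa\sim\kappa^{2\alpha/(2\alpha+1)}P_1$, and Pinsker's (1980) theorem states that $\mathcal R_{\rm full}\sim\sigma^2P_1/n$. We must show that $\mathcal R_{\rm agg}\sim\sigma^2P_\kappa/n$.

Riemann sums give
$$\sup_{\beta\in\Theta}\sum_j\{(1-\lambda_j)^2\theta_j^2+\kappa\lambda_j^2/K\}\sim\frac\kappa K\sum_j\lambda_j\sim P_\kappa.\tag{12}$$
Uniformly over $\Theta$, we also have
$$\|\theta_{>l}\|^2\le C\frac mK\Big(\frac ml\Big)^{2\alpha},\qquad t_M\le C\max(K^{-1},M^{-1/2})\quad(M\ge m).\tag{13}$$
For the second bound, take $a=\lceil M/2\rceil$ in the definition of $t_M$. By (4), $\gamma_a^*\le C\|\theta_{>M/4}\|^2/M\le C/K$. The upper bounds below are uniform over $\Theta$, and $\lambda u$ denotes the coordinatewise product.

*Upper bound when $K=o(\sqrt m)$.* Choose $M\le p/2$ with $M/m\to\infty$ and $\sqrt M=o(m/K)$. Let $x,y,\Delta,g$ be as in Lemma 5 for model $M$. Fix $\epsilon\in(0,1)$, and let $l(u)$ maximize $\sum_{j\le l}\{u_j^2-(1+\epsilon)/K\}$ over $0\le l\le m$.

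If $l(u)\ge1$, apply Lemma 3 to $u+\zeta$ with $j=l(u)$, $t=\epsilon/K$, $b=j+\ell$ and $H=4/\epsilon$. Here $b\le p$ for large $N$. We obtain $g_j(u)\ge c_\epsilon/K$ for all $j\le l(u)$. Let $l_0$ and $l_1$ be the smaller and the larger of $l(x)$ and $l(y)$. By (9) and (13),
$$\mathbf E\|\Delta_{\le l_1}\|^2\le C_\epsilon(\sqrt M+\|\theta_{>M}\|^2)=o(m/K).$$

The maximizing properties of $l(x)$ and $l(y)$ imply
$$\|\bar z_{(l_0,m]}\|\le\|\Delta_{\le l_1}\|+\{(1+\epsilon)(m-l_0)/K\}^{1/2}.$$
To see this, compare $\bar z$ with the vector equal to $x$ on $(l_0,l(y)]$ and to $\bar z$ on $(l(y),m]$. In the other direction, simultaneously for all $a$,
$$\|\bar z_{(a,m]}\|^2\ge\tfrac12\|\theta_{(a,m]}\|^2+(m-a)/K-Z,\qquad \mathbf EZ\le C\sqrt m/K .$$
This follows from (5) for the terms $\bar\xi_j^2-1/K$, and from the exponential maximal inequality for the terms $\theta_j^2/2+2\theta_j\bar\xi_j$, using $\mathbf E\exp\{-K(\theta_j^2/2+2\theta_j\bar\xi_j)/4\}=1$. The two bounds give $\mathbf E\|\theta_{(l_0,m]}\|^2\le\{2\epsilon+o(1)\}m/K$.

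The estimator $T=\lambda x_{\le l(x)}$ depends only on $\bar\delta$, and
$$\|T-\theta\|\le\|\lambda\bar z-\theta\|+\|\Delta_{\le l_1}\|+\|\theta_{(l_0,m]}\|.$$
By (12), its risk is at most $\{1+C\sqrt\epsilon+o(1)\}P_1$. Now let $\epsilon\to0$.

*Upper bound when $K/\sqrt m\to\infty$.* We use $T=\lambda x$ with $x=x^{(m)}$. Fix $\eta\in(0,1)$ and put $l=\lceil\eta m\rceil$. By (9), (13) and $t_l\ge l^{-1/2}$,
$$\mathbf E\|(x-\theta)_{\le l}\|^2\le C\sqrt\eta\,m/K .$$
By (10), $\|x-\theta\|^2$ has $L_2$ norm $O(m/K)=o(\sqrt m)$. Hence there are $\epsilon_N\to0$ for which the event $\mathcal E=\{\|x-\theta\|^2\le\epsilon_N\sqrt m\}$ has probability tending to one. Its complement contributes $o(m/K)$ to the risk.

Put $c_j=\sqrt{2/j}\,\mathbf ED$. Lemma 7 holds along every admissible sequence, and hence uniformly. It shows that $G_j(u)/c_j\to1$ uniformly over $l<j\le m$ and $\|u-\theta\|^2\le\epsilon_N\sqrt m$. Put $\varepsilon_j=(\bar\delta_j-\mathbf E\bar\delta_j)/c_j$. The same lemma and (6) give
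$$\mathbf E\bar\delta_j=\{1+o(1)\}c_j\theta_j,\qquad \mathbf E\varepsilon_j^2\le\{\kappa+o(1)\}(1+|\theta_j|)^2/K .$$
The first-order condition for (2) is $x_jG_j(x)=\bar\delta_j$. So on $\mathcal E$, uniformly for $l<j\le m$,
$$x_j=\theta_j+\varepsilon_j+o(|\theta_j|+|\varepsilon_j|).$$
Since $\|\theta_{>l}\|^2=O(m/K)=o(m)$, (12) bounds the risk by $\{1+C\eta^{1/4}+o(1)\}P_\kappa$. Now let $\eta\to0$.

*Lower bounds.* In the first case, $\mathcal R_{\rm full}$ is a lower bound. In the second, fix $\eta\in(0,1)$ and take a prior with independent coordinates
$$\sqrt K\theta_j\sim N(0,s_j^2),\qquad s_j^2=(1-\eta)\kappa\{(m/j)^\alpha-1\}\quad(\eta m<j\le m),$$
and with $\theta_j=0$ otherwise. Under this prior, $\sum_jj^{2\alpha}\beta_j^2\to(1-\eta)L^2$ in probability, so $\mathbf P(\beta\in\Theta)\to1$.

We may project any estimator onto the convex set of points of $\Theta$ supported on $(\eta m,m]$. Its loss then has $L_2$ norm $O(m/K)$ under the prior. Hence the minimax risk is at least the Bayes risk minus $o(m/K)$.

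Fix $j\in(\eta m,m]$, and reveal the coordinates of $\theta$ outside $J=\{j,j+1\}$. With probability tending to one, $\|\theta\|^2\le C_\eta m/K$ and $|\theta_{j+i}|\le(1+|i|)K^{-1/4}$ for all $i$. Lemma 8 holds uniformly on this set. Up to $o(1)$ in total variation, the available data are thus a function of $\sqrt K\theta_J+N(0,\kappa I_2)$ and of variables independent of this observation and of $\theta_J$.

Truncate the loss, pass to this normal experiment, and then remove the truncation. This shows that, uniformly in $j$, the Bayes risk for $\sqrt K\theta_j$ is at least
$$\frac{\kappa s_j^2}{\kappa+s_j^2}-o(1)\ge(1-\eta)\kappa\lambda_j-o(1).$$
Sum over $j$, use (12), and let $\eta\to0$. Both lower bounds allow the estimator to use all the $\hat W_k$. ■

### Proof of Theorem 5

Condition 2 and $p\le n$ imply that $n\to\infty$ and $\log K=O(\log n)$. Let $d=\lceil C_0n^{1/(2\alpha+1)}\rceil$, so that $d\le p$ for large $N$. Let $\beta^\pm\in\Theta$ have the single nonzero coordinate $\beta_d=\pm Ld^{-\alpha}$. Given $\epsilon>0$, we can fix $C_0$ so that $1\le\theta_d^2\le\epsilon d$ for large $N$.

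(i) Here $t_d\le\max(\epsilon,d^{-1/2})$. The $d$th coordinates of the two standardized estimators are $\bar\delta_d$ and $\bar\gamma_d\bar z_d$. By Theorem 1 and the Cauchy–Schwarz inequality, their means are at most $Ct_d|\theta_d|\le|\theta_d|/2$ in absolute value, provided $\epsilon$ is small. The squared bias for $\beta$ is therefore at least $L^2d^{-2\alpha}/4$.

(ii) As in Lemma 1, the two alternative estimators have coordinates $(1-\tau/v_j)_+z_j$ and $\mathbf 1\{v_j>\tau\}z_j$, almost surely. Couple the data under $\beta^+$ and $\beta^-$ by changing the sign of every $z_{kd}$. The weights are unchanged. The local estimators are also unchanged unless $v_d(z_k)>\tau_0$ for some $k$.

Take $\sqrt\epsilon<(\sqrt{\tau_0}-1)/2$. By (4) and the chi-squared tail bound, the exceptional event has probability at most
$$K\sum_{b\ge d}\mathbf P\{\|(\xi_1)_{\le b}\|>(\sqrt{\tau_0}-\sqrt\epsilon)\sqrt b\}\le CKe^{-cd}\to0 .$$
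Off this event, any estimator takes the same value under both parameters. Its larger risk is thus at least $\{1-o(1)\}L^2d^{-2\alpha}$. ■

## References

Rudolf Beran and Lutz Dümbgen. Modulation of estimators and confidence sets. *The Annals of Statistics*, 26(5):1826–1856, 1998.

Christer Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180:225–234, 1982.

T. Tony Cai and Hongji Wei. Distributed nonparametric function estimation: Optimal rate of convergence and cost of adaptation. *The Annals of Statistics*, 50(2):698–725, 2022.

Xin Chen, Jason M. Klusowski, and Yan Shuo Tan. Error reduction from stacked regressions. arXiv:2309.09880, 2023.

Edgar Dobriban and Yue Sheng. WONDER: Weighted one-shot distributed ridge regression in high dimensions. *Journal of Machine Learning Research*, 21(66):1–52, 2020.

Christian Gouriéroux, Alain Monfort, and Eric Renault. Indirect inference. *Journal of Applied Econometrics*, 8:S85–S118, 1993.

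Piet Groeneboom. The concave majorant of Brownian motion. *The Annals of Probability*, 11(4):1016–1027, 1983.

Bruce E. Hansen. Least squares model averaging. *Econometrica*, 75(4):1175–1189, 2007.

Jason D. Lee, Qiang Liu, Yuekai Sun, and Jonathan E. Taylor. Communication-efficient sparse regression. *Journal of Machine Learning Research*, 18(5):1–30, 2017.

Oleg V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3):454–466, 1991.

Zhuang Ma, Dean Foster, and Robert Stine. Adaptive monotone shrinkage for regression. arXiv:1505.01743, 2015.

Mehdi Ouaki and Jim Pitman. Markovian structure in the concave majorant of Brownian motion. *Electronic Journal of Probability*, 27, 2022. arXiv:2105.11042.

Jingfu Peng and Yuhong Yang. On improvability of model selection by model averaging. *Journal of Econometrics*, 229(2):246–262, 2022.

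Jingfu Peng, Yang Li, and Yuhong Yang. On optimality of Mallows model averaging. *Journal of the American Statistical Association*, 2025. arXiv:2309.13239.

Mark S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16(2):120–133, 1980.

Tim Robertson, F. T. Wright, and Richard L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

Botond Szabó and Harry van Zanten. An asymptotic analysis of distributed nonparametric methods. *Journal of Machine Learning Research*, 20(87):1–30, 2019.

Botond Szabó and Harry van Zanten. Distributed function estimation: Adaptation using minimal communication. *Mathematical Statistics and Learning*, 5, 2022. arXiv:2003.12838.

Ganggang Xu, Zuofeng Shang, and Guang Cheng. Distributed generalized cross-validation for divide-and-conquer kernel ridge regression and its asymptotic optimality. *Journal of Computational and Graphical Statistics*, 28(4):891–908, 2019.

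Cun-Hui Zhang. Risk bounds in isotonic regression. *The Annals of Statistics*, 30(2):528–555, 2002.

Haili Zhang, Zhaobo Liu, and Guohua Zou. Least squares model averaging for distributed data. *Journal of Machine Learning Research*, 24(215):1–59, 2023.

Yuchen Zhang, John C. Duchi, and Martin J. Wainwright. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *Journal of Machine Learning Research*, 16:3299–3340, 2015.
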